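\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lang}{\mathit{Lang}}
\newcommand{\Games}{\mathit{Games}}
\newcommand{\RE}{\mathit{RE}}
\newcommand{\cp}{\mathit{copy}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\set}{\mathit{set}}
\newcommand{\is}{\mathit{is}}

\title{The Strictness of Higher Order Pushdown Hierarchies over a General Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We prove that the full trio generated by a language is closed under copying, $K\mapsto\{w\#w: w\in K\}$, if and only if it is closed under all recursively enumerable transductions. Hence the hierarchy of higher order pushdown languages, built over any storage given by finitely many partial functions, is strict until it contains all recursively enumerable languages. If reachability games on the storage are decidable, then the games of one level have no subexponential time many-one reduction to those of the level below. By the same method, a labeled complete tree of finite arity MSO-interprets its own Muchnik iteration if and only if it interprets every tree computable from it. So the Caucal hierarchy is strict over every such tree with a decidable MSO theory.
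\end{abstract}

\section{Introduction}

A Higher Order Pushdown Automaton of level $k+1$ keeps a stack of stores of level $k$, and can duplicate the topmost one. Each new level adds power. This is known for the accepted languages \cite{damm,engel91}, for the graphs of the Caucal hierarchy \cite{caucal,cw}, and for the variant with collapse \cite{kp}. Cachat and Walukiewicz \cite{source} show that reachability games of level $k$ are $k$-{\sc exptime} complete, and observe that strictness follows. These proofs use an upper bound, on complexity or on growth, that holds at level $k$ and fails higher up. Such bounds are available because level $0$ is finite.

The constructions themselves apply to any base. One can form stacks over an arbitrary storage \cite{engel91}, and one can apply Muchnik's iteration to an arbitrary structure without losing the decidability of its MSO theory \cite{wal02}. We ask whether the process can stop at a decidable object, that is, at a storage or a tree that already simulates its own next level. This would be a single decidable model containing the whole hierarchy and closed under the operation that builds it. Counting exponentials does not exclude it, since a class like primitive recursive time absorbs an exponential. Moreover, iteration without copying \cite{shelah} does stop, already at the binary tree.

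We show that with copying the process stops only at Turing completeness. Below, a storage has finitely many instructions, which are partial functions, and a tree is a labeled complete tree of finite arity. Neither is assumed to be computable.
\begin{itemize}
\item For every language $L$, the class of its images under rational transductions is closed under copying iff it is closed under all recursively enumerable (r.e.) transductions (Theorem~\ref{thm:trio}). Consequently, over every storage, two consecutive levels of nondeterministic automata accept the same languages iff they accept all languages enumeration reducible to the storage (Theorem~\ref{thm:lang}).
\item Over every storage with decidable reachability games, games of level $k+1$ reduce to games of level $k$ in time $2^{O(n)}$, but there is no many-one reduction in time $2^{n^{o(1)}}$ (Theorem~\ref{thm:games}).
\item A tree interprets its own iteration iff it interprets all trees computable from it (Theorem~\ref{thm:tree}). Its MSO theory is then undecidable.
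\end{itemize}

Closure under copying was studied by Ginsburg and Spanier \cite{gs} and by Greibach \cite{greibach}. By \cite{gs} a full trio can be closed under copying and contain only semilinear languages, so it is essential that ours has a single generator. The general hierarchy theorems that we know of, such as those of \cite{greibach,engel82}, assume that the base class lacks some closure property. Theorem~\ref{thm:trio} establishes non-closure, for every nonempty generator that does not yield all r.e.\ languages. Results of a similar shape for intersection and for complement are in \cite{hh,zkl}. On the logical side, Thomas \cite{thomas} exhibited one particular limit of the Caucal hierarchy with an undecidable theory. Interpreting all levels is not by itself a cause of undecidability (Proposition~\ref{prop:limit}).

Our proofs have two steps. First, a storage that absorbs copying lets a machine with $s$ cells of work tape be replaced by one with $O(\log s)$ cells. Second, a machine with $s$ cells then has room to simulate \emph{itself} with $s+1$ cells, so a fixed amount of memory is as good as an unbounded one. For games, the exchange of a work tape for a stack comes from \cite{cks,engel91,wal01}, and we use it with tests in the style of \cite{source}. For languages there is no opponent to run tests, and we use instead a cascade of transducers producing exponentially many copies. The second step is the recursive compression argument known from tilings \cite{drs} and from quantum interactive proofs \cite{fjvy,mip}; see also \cite{mny}.

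Section~\ref{sec:def} contains the definitions. Languages are treated in Section~\ref{sec:words}, games in Section~\ref{sec:games} and trees in Section~\ref{sec:trees}. For background on parity games, tree automata and MSO we refer to \cite{gtw}.

\section{Definitions: Storage, Game, Tree}\label{sec:def}

\subsection{Storage}

A \emph{storage} is a triple $S=(C,c_0,F)$, where $C$ is a set of \emph{stores}, $c_0\in C$ is the initial store, and $F$ is a finite set of partial functions from $C$ to $C$, called \emph{instructions}.

The stores of the \emph{pushdown over $S$}, written $P(S)$, are the nonempty sequences $(b_1,c_1)\cdots(b_n,c_n)$ of \emph{entries} from $\{0,1\}\times C$. The last entry is the top, and the initial store is $(0,c_0)$. The instructions are:
\begin{itemize}
\item $\cp$, which duplicates the top entry;
\item $\pop$, which removes it, and is defined if $n\geq2$;
\item $\set_b$, which replaces $b_n$ by $b$;
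\item $\is_b$, which changes nothing, and is defined if $b_n=b$;
\item every $f\in F$, applied to $c_n$.
\end{itemize}
When $S$ has a single store, $P^k(S)$ is the usual storage of level $k$, in the form used in \cite{engel91}.

A \emph{transduction} is a relation $R\subseteq X^*\times\Sigma^*$, and $R(L)$ is the image of $L$ under $R$. It is \emph{rational} if it is computed by a nondeterministic finite transducer with $\eps$-moves. The \emph{full trio generated by $L$} is
\[ \T(L)=\{R(L): R \text{ rational}\}\ . \]
Rational transductions compose, so $\T(L)$ is closed under them. A class is \emph{closed under copying} if with every $K$ it contains $\{w\#w:w\in K\}$, where $\#$ is a new letter.

Let $L_S\subseteq F^*$ be the set of sequences of instructions that can be executed from $c_0$. Then $\Lang(S)=\T(L_S)$ is the class of languages accepted by one-way nondeterministic automata with storage $S$, $\eps$-moves and final states.

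\subsection{Game}\label{sub:game}

A \emph{machine over $S$} has a finite control, a work tape and a store. Each control state has a priority in $\{1,\dots,d\}$ and is of one of four kinds.
\begin{itemize}
\item A \emph{tape state} performs a deterministic Turing machine step.
\item A \emph{store state} has an instruction and two successors. If the instruction is defined, it is applied and the first successor is taken. Otherwise the second is taken.
\item A \emph{choice state} belongs to Player~0 or Player~1, who picks one of two successors.
\item A \emph{final state} names the winner.
\end{itemize}
Player~0 wins an infinite play iff the highest priority seen infinitely often is even. For $d=1$ we have a reachability game.

We write $M[s,x]$ for the machine $M$ started with store $c_0$ on a tape of $s$ cells between end markers, containing $x$ followed by blanks. A machine without a tape is \emph{finite}; its tape states just pass to a successor. Putting the tape into the control turns $M[s,x]$ into a finite machine. The \emph{row} of a state of a finite machine lists all the data attached to this state. The problem $\Games(S)$ is to decide whether Player~0 wins, given the rows of a finite machine over $S$ with $d=1$.

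A property of configurations is a \emph{test} if there are two states from which Player~0 wins exactly when the property holds, respectively fails. A machine can branch on a test. Player~0 announces the truth value, and Player~1 either accepts it or moves for good to the state that verifies it. A false announcement loses, and so does a challenge of a true one. So the winner is the same as with a deterministic branching.

In our simulations each step is replaced by a terminating deterministic routine, possibly with tests, and choices are left to the same players. The routine shows the priority of the simulated step once, and otherwise priority $1$. This preserves the winner.

By Kleene's recursion theorem a machine may use its own description, at the cost of a constant number of cells. All our algorithms are uniform in the description of a machine $M$. Constants in $O(\cdot)$ may depend on $M$, but not on $s$ or $x$.

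\subsection{Tree}\label{sub:tree}

A \emph{tree} is a map $t:D^*\to\Lambda$, where $D\supseteq\{0,1\}$ and $\Lambda$ are finite. As a structure it has a successor relation for each direction and a predicate for each label. As a storage it has the nodes as stores, the root as initial store, and the instructions $v\mapsto ve$ and $ve\mapsto v$ for $e\in D$, together with a partial identity checking each label.

We say that $t$ \emph{interprets} a structure if an isomorphic copy of it has a domain and relations that are MSO-definable in $t$ without parameters. Interpretations compose, and they preserve decidability of the MSO theory.

The \emph{iteration} $t^*$ is the tree over $D\cup\{\diamond\}$, with $\diamond$ new, in which the node $v_1\diamond\cdots\diamond v_n$, for $v_i\in D^*$, is labeled by $t(v_n)$ and by a \emph{clone bit}. This bit is $1$ iff $n\geq2$ and $v_{n-1}=v_n$. The tree $t^*$ and Muchnik's iteration of $t$ interpret each other. By Muchnik's theorem \cite{wal02}, from an MSO sentence $\varphi$ one can compute $\varphi'$ such that $t^*\models\varphi$ iff $t\models\varphi'$. We write $t^{*k}$ for the $k$-fold iteration. The graphs interpretable in $t^{*k}$, for $k=0,1,\dots$, form the levels of the \emph{Caucal hierarchy over $t$}. For the unlabeled binary tree this is the usual hierarchy \cite{cw}.

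The \emph{$r$-type} of a structure is the set of MSO sentences of quantifier rank at most $r$ that it satisfies; there are finitely many $r$-types in a given finite signature. We use the composition theorem \cite{shelah} in two forms. The $r$-type of two disjoint structures joined by an edge between distinguished elements is a computable function of their $r$-types. And replacing any family of disjoint subtrees by subtrees of the same $r$-types preserves the $r$-type of a tree.

To let machines produce trees over a set of directions $E$, we add \emph{generating states} to the states considered so far, now called \emph{game states}. Game states lead only to game states. A generating state has generating successors. It is a tape state, a store state, or one of the following.
\begin{itemize}
\item A \emph{query} names a game state, and branches according to whether Player~0 wins from that state with the current tape and store. This is how tests are made while generating.
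\item An \emph{output state} has a label, and a successor for each $e\in E$.
\end{itemize}
From a generating state the machine runs deterministically. If it reaches an output state, this gives the label of the root. The subtree in direction $e$ is then generated from the successor for $e$, with the current tape and store. This defines a partial labeling of $E^*$. The \emph{outcome} of a machine is this labeling if the initial state is generating, and the winner otherwise.

\section{Copying Words}\label{sec:words}

Fix $L\subseteq X^*$, with $0,1,\#\notin X$. Put $Y=X\cup\{0,1\}$, and let $\hat L$ be the set of words over $Y$ that belong to $L$ once the bits are erased. The bits leave room for annotations, and clearly $\hat L\in\T(L)$. Until Theorem~\ref{thm:trio} we assume that some finite transducer $A$ satisfies
\begin{equation}\label{eq:copy}
A(L)=\{v\#v: v\in\hat L\}\ .
\end{equation}
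Our aim is to show that $R(L)\in\T(L)$ for every r.e.\ transduction $R$.

\subsection{Many Copies from Two}

We may assume that a transition of $A$ reads at most one letter and writes at most one letter. Give the transitions binary codes of a common positive length. The \emph{trace} of a run is the word over $Y$ listing the codes of its transitions, each followed by the letter that it reads, if any. Erasing the bits from a trace gives the input of the run.

A deterministic finite transducer can check that $u$ is the trace of an accepting run, and write the output $\delta(u)$ of this run. It writes at most one letter for each letter read. On other words $\delta$ is undefined. By (\ref{eq:copy}) we have $\delta(\hat L)=\{v\#v:v\in\hat L\}$. Restarting $\delta$ after each separator gives a deterministic finite transducer
\[ \Delta(u_1\#\cdots u_m\#)=\delta(u_1)\#\cdots\delta(u_m)\#\ . \]
Since $\delta$ is a function, equal blocks have equal images. So $\Delta$ maps the set of words $(u\#)^m$ with $u\in\hat L$ onto the set of words $(v\#)^{2m}$ with $v\in\hat L$. Feeding $j$ copies of $\Delta$ into one another, we obtain:

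\begin{lem}\label{lem:cascade}
The partial function $\Delta^j$ maps $\{u\#:u\in\hat L\}$ onto $\{(v\#)^{2^j}:v\in\hat L\}$, and $|v|\leq|u|$ whenever $u\#$ is mapped to $(v\#)^{2^j}$. It can be computed from left to right with $O(j)$ bits of memory.
\end{lem}

\subsection{Shortening the Tape}

A \emph{tape transducer} $M$ is a nondeterministic Turing machine with a one-way input over $X$, a one-way output and one work tape. Restricted to $s$ initially blank cells, it is a finite transducer $M[s]$. Traces of its runs are defined as above from the transitions of $M$, so the codes do not depend on $s$.

We describe a procedure $N(M,s)$ that verifies such a trace one cell at a time, as in Kozen's proof for the intersection of automata \cite{kozen}. Let $j=\lceil\log s\rceil$. The procedure guesses $u\in Y^*$ letter by letter, taking the letters of $X$ from its own input, and feeds $u\#$ to $\Delta^j$. For each $i\leq s$ it makes three checks on the $i$-th block that comes out.
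\begin{itemize}
\item The block is a well formed list of transitions of $M$, with their input letters, leading from the initial control state to an accepting one.
\item The head stays on the tape, and the transitions see the end markers exactly when they should. For this the procedure keeps the position of the head.
\item Every transition that scans cell $i$ sees the symbol last written there, or a blank if there is none. For this it keeps one symbol.
\end{itemize}
While reading the first block it also writes the output letters of the transitions. It accepts if $\Delta^j(u\#)$ is defined and all checks succeed.

A word passes the checks for all $i\leq s$ iff it is the trace of an accepting run of $M[s]$. If the input is in $L$, then $u\in\hat L$, and by Lemma~\ref{lem:cascade} all blocks are the same word $v\in\hat L$. Hence the run that has been verified also has its input in $L$. Conversely, every $v\in\hat L$ arises from some $u\in\hat L$. This proves:

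\begin{lem}\label{lem:short}
The procedure $N(M,s)$ works in space $O(\log s)$, and $N(M,s)(L)=M[s](L)$. If it accepts an input from $L$ with guess $u$ and output $z$, then $M[s]$ has an accepting run of at most $|u|$ steps with an input from $L$ and output $z$.
\end{lem}

\subsection{A Transducer that Simulates Itself}

Let $R\subseteq X^*\times\Sigma^*$ be r.e. We define a tape transducer $M$ that measures the length $s$ of its tape and then chooses one of two actions.
\begin{enumerate}
\item[(a)] Enumerate $R$ within the available space, stop at some pair $(w,z)$, check that the input is $w$, write $z$ and accept.
\item[(b)] Run $N(M,s+1)$, using its own description.
\end{enumerate}
Action (b) needs $O(\log s)$ cells. Choose $s_0$ such that it fits on the tape for all $s\geq s_0$. We claim that the finite transducer $M[s_0]$ maps $L$ onto $R(L)$.

By Lemma~\ref{lem:short} we have $M[s+1](L)\subseteq M[s](L)$ for $s\geq s_0$. Every pair of $R$ is available to action (a) when $s$ is large. So $R(L)\subseteq M[s_0](L)$.

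Now let $z\in M[s_0](L)$. Among the accepting runs of all $M[s]$, $s\geq s_0$, with an input from $L$ and output $z$, take a shortest one. If it used action (b), with guess $u$, it would have more than $|u|$ steps, and Lemma~\ref{lem:short} would give a shorter such run of $M[s+1]$. So it uses action (a), and $z\in R(L)$. This proves the claim.

The composition of a rational and an r.e.\ transduction is r.e., so the claim extends from $L$ to every language of $\T(L)$. Since copying is itself an r.e.\ transduction, we have shown:

\begin{thm}\label{thm:trio}
For every language $L$ the following are equivalent:
\begin{enumerate}
\item $\{v\#v:v\in\hat L\}\in\T(L)$;
\item $\T(L)$ is closed under copying;
\item $\T(L)$ is closed under all r.e.\ transductions.
\end{enumerate}
If they hold and $L\neq\emptyset$, then $\T(L)$ contains every r.e.\ language.
\end{thm}

\subsection{Languages of Higher Levels}

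Let $\RE(S)$ be the class of languages enumeration reducible to $L_S$. So $K\in\RE(S)$ if there is an r.e.\ set $W$ of pairs $(z,U)$, with $U\subseteq F^*$ finite, such that $z\in K$ iff $(z,U)\in W$ for some $U\subseteq L_S$. This class contains all r.e.\ languages, and nothing else when $L_S$ is r.e.

A sequence of instructions of $P(S)$ can be executed iff two conditions hold. Its instructions $\pop$ and $\is_b$ must succeed, which is decidable. And for each entry, the sequence of instructions of $F$ applied to it, including those inherited through $\cp$, must be in $L_S$. As enumeration reducibility is transitive, $\RE(P(S))=\RE(S)$ and
\begin{equation}\label{eq:sandwich}
\Lang(S)\subseteq\Lang(P(S))\subseteq\RE(S)\ .
\end{equation}

An automaton over $P(S)$ can \emph{write} a bit $b$ by executing $\set_b$ and $\cp$. This leaves the top store of $S$ unchanged. So it can write an end code, simulate an automaton for $K\in\Lang(S)$ while writing the codes of the input letters, and then pop these codes. It accepts $\{w\#\tilde w:w\in K\}$, where $\tilde w$ is the mirror image of $w$. Another automaton accepts $(L_S\#)^*$, by executing each block on a fresh copy of $c_0$.

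Suppose that $\Lang(P(S))=\Lang(S)$. Applying the mirror construction twice gives the words $w\#\tilde w\#'w\#\tilde w$, which a finite transducer turns into $w\#w$. So $\Lang(S)=\T(L_S)$ is closed under copying, and hence under r.e.\ transductions. It contains $(L_S\#)^*$, and every language of $\RE(S)$ is an image of this one under an r.e.\ transduction. Thus $\Lang(S)=\RE(S)$. The converse implication follows from (\ref{eq:sandwich}). Replacing $S$ by $P^k(S)$ we get:

\begin{thm}\label{thm:lang}
For every storage $S$ and every $k\geq0$, we have $\Lang(P^k(S))=\Lang(P^{k+1}(S))$ iff $\Lang(P^k(S))=\RE(S)$. In particular, a level that misses some r.e.\ language is strictly contained in the next one.
\end{thm}

\section{Games of Higher Levels}\label{sec:games}

We now compare consecutive levels by complexity. A reduction need not be a simulation, so the previous section does not exclude an efficient one.

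\subsection{Moving the Tape into the Store}

Let $M$ be a machine over $S$, possibly with generating states. We build a finite machine $B(M,s,x)$ over $P(S)$ that behaves as $M[s,x]$. The store of $M$ is kept in the top entry. The state of $M$ and the position of its head are kept in the control. The tape is coded by $m=O(s)$ bits $\beta_1\cdots\beta_m$, and $\beta_i$ is the bit of the entry at depth $m+1-i$, the top having depth $0$.

For $i\leq m$, the property ``the bit at depth $i$ is $1$'' is a test. Both it and its negation are verified by popping $i$ times. This destroys the store, which does no harm because the play ends there.

The machine starts by writing the initial tape. To simulate a tape state it finds the scanned symbol by tests, and then writes the whole new tape. For $i=1,\dots,m$ it tests the bit at depth $m$, which at that moment is the old $\beta_i$. It writes this bit again, or its new value if it belongs to the scanned cell. States of all other kinds are simulated directly. Apart from the state of $M$, the control holds a bounded number of counters up to $m$. Hence:

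\begin{lem}\label{lem:tape}
The finite machine $B(M,s,x)$ has the same outcome as $M[s,x]$, and no larger priorities. Its states are words of $O(\log s)$ bits, and its rows can be computed in space $O(|x|+\log s)$.
\end{lem}

\subsection{The Cost of Removing a Level}

We first recall the reduction of \cite{wal01,cachat} in our setting. Let $G$ be a finite machine over $P(S)$ with $d=1$ and set of states $Q$. The new game, over $S$, has states $(q,b,R)$. Here $b$ is the top bit, and $R\subseteq Q$ is the set of states in which Player~0 is allowed to be after popping the top entry. For the bottom entry $R=\bot$. At a $\cp$ leading to $q'$, Player~0 names a set $R'\subseteq Q$. Player~1 continues either in $(q',b,R')$ or in $(r,b,R)$ for some $r\in R'$. A $\pop$ fails if $R=\bot$. Otherwise it ends the play, and Player~0 wins iff its target is in $R$. The other steps are simulated directly.

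Player~0 wins from $(q,b,R)$ with store $c$ iff in $G$, from $q$ with $(b,c)$ on top, he can force either a win before this entry is popped or a pop of it into $R$. Both implications follow by induction on the number of moves he needs. At a $\cp$, for the first implication he concatenates his strategies. For the second he takes as $R'$ the states in which his strategy may pop the new entry. So $\Games(P(S))$ reduces to $\Games(S)$ in time $2^{O(n)}$.

Suppose now that $\Games(S)$ is decidable, and that there is a many-one reduction $\rho$ from $\Games(P(S))$ to $\Games(S)$ running in time $2^{n^{o(1)}}$. We may assume that $\rho$ always outputs a game, with consecutively numbered states. We define a machine $M$ over $S$ with $d=1$. On $s$ cells, with a number $p\leq s$ in binary on its tape, it acts as follows.
\begin{enumerate}
\item[(a)] It runs $\lfloor\log s\rfloor$ steps of an algorithm that builds the finite machine $M[p,p]$ and decides its winner. If the algorithm finishes, $M$ ends the play with the opposite winner.
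\item[(b)] Otherwise it simulates the game $\rho(B(M,s+1,p))$.
\end{enumerate}

We have to fit (b) on the tape. By Lemma~\ref{lem:tape} the machine $B(M,s+1,p)$ can be written down in time $s^{O(1)}$. So for large $s$ the rows of its image under $\rho$ have length $O(\sqrt s)$, and each of their bits is computable in deterministic time $2^{\sqrt s}$. A deterministic computation of this length can be simulated, uniformly, by a halting alternating machine in space $O(\sqrt s)$ \cite{cks}. Thus every bit of a row is a test for $M$. The machine keeps the current state of the simulated game on its tape, obtains its row by tests, and performs it. Altogether it needs $O(\sqrt s)$ cells, which are available for all $s$ from some $s_0$ on.

Take $p=s_0$, and let $s_1\geq p$ be least such that the algorithm in (a) finishes. For $p\leq s<s_1$ the games $M[s,p]$ and $M[s+1,p]$ have the same winner. But the winner of $M[s_1,p]$ is the opposite of the winner of $M[p,p]$, a contradiction.

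The first reduction shows that decidability passes from $S$ to $P(S)$. So the argument applies at every level.

\begin{thm}\label{thm:games}
Let $S$ be a storage such that $\Games(S)$ is decidable. For every $k\geq0$, the problem $\Games(P^{k+1}(S))$ has a many-one reduction to $\Games(P^k(S))$ in time $2^{O(n)}$, and none in time $2^{n^{o(1)}}$.
\end{thm}

\section{Iterating Trees}\label{sec:trees}

Our last aim is to show that a tree that interprets its own iteration interprets every tree computable from it. There is a new difficulty. Each use of the interpretation makes formulas more complex, and we need to use it an unbounded number of times. We therefore replace formulas by games, for which the interpretation only multiplies the number of states by a constant.

\subsection{Formulas and Machines}

The three translations of this subsection are standard; the second goes back to Bloem and Engelfriet \cite{be}.

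Let $\varphi(x)$ be an MSO formula. By Rabin's theorem some nondeterministic parity tree automaton accepts $t$ with one marked node $v$ iff $t\models\varphi(v)$. In the following game Player~0 builds a run starting from $v$. He picks a transition for the marked label of $v$. Player~1 either goes to a child, where the usual acceptance game is played on the unmarked subtree, or asks to go up. If he asks this at the root, Player~0 wins iff the current state is initial. Elsewhere the play moves to the parent, and Player~0 picks a transition there that assigns the current state to the child just left. Player~1 then goes to another child or again asks to go up. Winning strategies of Player~0 correspond to accepting runs. Doing the same for $\neg\varphi$ gives:

\begin{lem}\label{lem:sets}
Every MSO-definable set of nodes of $t$ is a test of some finite machine over $t$.
\end{lem}

Let $g$ be a partial function on nodes, defined by a formula $\psi(x,y)$ of quantifier rank $r$. An edge $a=(z,z')$, taken upward or downward, cuts $t$ into two parts. For $v$ in the part of $z$, let $\theta(v,a)$ consist of the instruction leading from $z$ to $z'$ and the $r$-type of this part with $v$ and $z$ distinguished. Suppose that $\theta(v,a)=\theta(v',a)$. By the composition theorem, $\psi(v,y)$ and $\psi(v',y)$ are equivalent for $y$ in the part of $z'$. Also $\theta(v,a')=\theta(v',a')$ for every edge $a'=(z',z'')$ with $z''\neq z$.

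Our routine follows the simple path from $v$ to $g(v)$, remembering $\theta=\theta(v,a)$ for the last edge $a$. The current node $z'$ and $\theta$ determine $a$. By the above they also determine the next action, which is to stop or to cross some $a'$, and the next memory. For given $\theta$, action and next memory, the set of nodes $z'$ concerned is MSO-definable. The formula says that this is the correct continuation for some $v$ in the part of $z$ with $\theta(v,a)=\theta$ and $g(v)$ in the part of $z'$. At the start, whether $g(v)$ is defined, the first action and the first memory are MSO-definable properties of $v$. With Lemma~\ref{lem:sets} we obtain:

\begin{lem}\label{lem:walk}
For every MSO-definable partial function $g$ on $t$ there is a finite deterministic routine with tests that, started in $v$, stops in $g(v)$ if this is defined, and otherwise reports failure in $v$.
\end{lem}

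Conversely, let a finite machine over $t$ generate a total labeling $u$ of $E^*$. By positional determinacy of parity games, the set of nodes where Player~0 wins from a given game state is MSO-definable. Reachability is MSO-definable too. So for output states $q,q'$ and $e\in E$ we can define in $t$ the relation: after leaving $(q,v)$ in direction $e$, the next output is made in $(q',v')$.

Let $(q_0,v_0),\dots,(q_n,v_n)$ be the output configurations met along $e_1\cdots e_n$. We represent this node of $u$ by the node
\[ v_0c_0\diamond v_1c_1\diamond\cdots\diamond v_nc_n \]
of $t^*$, where $c_i\in\{0,1\}^\ell$ is a code of fixed length for $(q_i,e_i)$, and $e_0$ is a dummy. The representation is injective. Below a representative $x$, the nodes $x\diamond D^*$ form a copy of $t$ in which the clone bit marks $v_nc_n$. Evaluating the above relations in this copy defines the successors of $x$. The label is read from $c_n$, and the domain is the set of nodes reachable from $v_0c_0$ by successors. Hence:

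\begin{lem}\label{lem:unfold}
A tree generated by a finite machine over $t$ is interpretable in $t^*$. The interpretation can be computed from the machine.
\end{lem}

\subsection{Encoding Turing Machines}

Assume that $t$ interprets $t^*$. Represent the store $(b_1,v_1)\cdots(b_n,v_n)$ of $P(t)$ by the node $v_1b_1\diamond\cdots\diamond v_nb_n$ of $t^*$. All instructions of $P(t)$ become MSO-definable, $\cp$ thanks to the clone bit. Composing with the interpretation, the stores of $P(t)$ become nodes of $t$, and its finitely many instructions become MSO-definable partial functions on $t$.

Fix routines for these functions by Lemma~\ref{lem:walk}, and let $d$ bound the priorities in their tests. For a machine $M$ over $t$, let $B'(M,s,x)$ first walk to the fixed node representing the initial store of $P(t)$, and then act as $B(M,s,x)$ with every instruction replaced by its routine. By Lemma~\ref{lem:tape}:

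\begin{lem}\label{lem:self}
Assume that $t$ interprets $t^*$, and let $M$ be a machine over $t$ with priorities at most $d$. Then $B'(M,s,x)$ is a finite machine over $t$, with priorities at most $d$ and with the same outcome as $M[s,x]$. Its states are words of $O(\log s)$ bits, and its rows can be computed in space $O(|x|+\log s)$.
\end{lem}

Let $u:E^*\to\Lambda'$ be computed by a Turing machine with oracle $t$. Call a pair $(s,x)$ \emph{ready} if $|x|+1\leq\log s$ and this Turing machine halts on $x$ within $\log s$ steps. We define a generating machine $M$ over $t$. On $s$ cells, with $x\in E^*$ on its tape and $|x|\leq\log s$, it first finds out whether $(s,x)$ is ready. It answers each oracle call by walking from the root to the node in question and back. Then there are two cases.
\begin{enumerate}
\item[(a)] If $(s,x)$ is ready, $M$ outputs the label $u(x)$. In direction $e$ it goes to the initial configuration of $M[s,xe]$.
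\item[(b)] Otherwise $M$ simulates $B'(M,s+1,x)$. It keeps the simulated state on its tape, computes its row and performs it.
\end{enumerate}
For (b) it has two copies of the simulator, one made of generating states and one of game states. Finitely many states suffice, since the instructions, labels and priorities come from fixed finite sets. In particular the priorities of $M$ are at most $d$, so Lemma~\ref{lem:self} applies to $M$ itself. Everything takes $O(\log s)$ cells, which are available for all $s$ from some $s_0$ on.

For $s\geq s_0$ and $|x|\leq\log s$, let $u_{s,x}$ be the partial labeling generated by $M[s,x]$. If $(s,x)$ is not ready, then $u_{s,x}=u_{s+1,x}$. If it is ready, then
\[ u_{s,x}(\eps)=u(x)\quad\text{and}\quad u_{s,x}(ey)=u_{s,xe}(y)\ . \]
For every $x$, the pair $(s,x)$ is ready when $s$ is large. By induction on $|y|$, for all $s$ and $x$ at once, it follows that $u_{s,x}(y)$ is defined and equal to $u(xy)$.

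So the finite machine $M[s_0,\eps]$ generates $u$. By Lemma~\ref{lem:unfold} the tree $u$ is interpretable in $t^*$, and hence in $t$. Since $t^*$ is itself computable with oracle $t$, we have proved:

\begin{thm}\label{thm:tree}
A tree $t:D^*\to\Lambda$ interprets $t^*$ iff it interprets every tree computable with oracle $t$.
\end{thm}

Some computable trees have an undecidable MSO theory: mark $0^i1^n$ iff the $i$-th Turing machine halts within $n$ steps. Together with Muchnik's theorem this gives:

\begin{cor}\label{cor:strict}
If $t:D^*\to\Lambda$ has a decidable MSO theory, then for no $k$ does $t^{*k}$ interpret $t^{*(k+1)}$. The Caucal hierarchy over $t$ is strict at every level.
\end{cor}

\subsection{Fixed Points and Limits}

Trees as in Theorem~\ref{thm:tree} do exist. Let $h$ code $0,1,\diamond$ by $00,01,10$. Define $t:\{0,1\}^*\to\{0,1\}$ by letting $t(h(z)110)$ and $t(h(z)111)$ be the two components of $t^*(z)$, and all other labels be $0$. As $t^*(z)$ depends only on $z$ and on a label of $t$ at depth at most $|z|$, this is a definition by induction on depth. The tree $t$ is computable and interprets $t^*$.

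On the other hand, interpreting all levels by different formulas is compatible with decidability. We show this by a variant of the contraction method of Elgot and Rabin \cite{er}. Let $t$ have a decidable theory. Coding directions and labels by blocks of bits, as above, gives trees $t_k:\{0,1\}^*\to\{0,1\}$ that interpret $t^{*k}$. Let $g_m$ be the ternary tree with label $1$ at $0^m$ only. Let $h_k$ be the ternary tree whose subtree at $w2$, for $w\in\{0,1\}^*$, is $g_{k!}$ or $g_{2\cdot k!}$ according to $t_k(w)$. Let $t'$ have the subtree $h_k$ at $0^k1$, for every $k$. All labels not mentioned are $0$. Then $t'$ interprets every $t^{*k}$.

The tree $h_k$ is generated by a finite machine over $t^{*k}$ that can be computed from $k$. By Lemma~\ref{lem:unfold} and Muchnik's theorem, the theories of the $h_k$ are decidable uniformly in $k$. Now fix $r$. The $r$-type of $g_{m+1}$ is a computable function of that of $g_m$. So we can compute $j$ such that all $g_m$, with $m$ a positive multiple of $j!$, have the same $r$-type. In every $h_k$ with $k\geq j$, replace all the attached subtrees by $g_{j!}$. This preserves the $r$-type of $t'$. The result is a regular tree in which finitely many subtrees have been replaced by $h_0,\dots,h_{j-1}$, and so its $r$-type is computable.

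\begin{prop}\label{prop:limit}
For every tree $t$ with a decidable MSO theory, some tree with a decidable MSO theory interprets all the trees $t^{*k}$.
\end{prop}

By Corollary~\ref{cor:strict}, a new strict hierarchy starts above any such tree.

\section{Conclusion}

The strictness of the higher order pushdown hierarchies does not depend on the elementary bounds that happen to hold over a finite base. Over any storage or tree as defined here, one more level of copying adds power unless Turing completeness has been reached. For languages a single copy is already enough.

Our result on MSO concerns complete trees of finite arity, and Lemmas~\ref{lem:sets} and~\ref{lem:walk} use this assumption. We do not know whether some other structure with a decidable MSO theory can interpret its own iteration.

\begin{thebibliography}{99}

\bibitem{be} R.~Bloem, J.~Engelfriet. Monadic second order logic and node relations on graphs and trees. In \emph{Structures in Logic and Computer Science}, LNCS 1261, 1997.

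\bibitem{cachat} T.~Cachat. Higher order pushdown automata, the Caucal hierarchy of graphs and parity games. In \emph{ICALP}, 2003.

\bibitem{source} T.~Cachat, I.~Walukiewicz. The complexity of games on higher order pushdown automata. arXiv:0705.0262, 2007.

\bibitem{cw} A.~Carayol, S.~W\"ohrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. In \emph{FSTTCS}, 2003.

\bibitem{caucal} D.~Caucal. On infinite terms having a decidable monadic theory. In \emph{MFCS}, 2002.

\bibitem{cks} A.~Chandra, D.~Kozen, L.~Stockmeyer. Alternation. \emph{J. ACM} 28, 1981.

\bibitem{damm} W.~Damm. The IO- and OI-hierarchies. \emph{Theoret. Comput. Sci.} 20, 1982.

\bibitem{drs} B.~Durand, A.~Romashchenko, A.~Shen. Fixed-point tile sets and their applications. \emph{J. Comput. Syst. Sci.} 78, 2012.

\bibitem{er} C.~Elgot, M.~Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. \emph{J. Symb. Logic} 31, 1966.

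\bibitem{engel82} J.~Engelfriet. Three hierarchies of transducers. \emph{Math. Systems Theory} 15, 1982.

\bibitem{engel91} J.~Engelfriet. Iterated stack automata and complexity classes. \emph{Inform. and Comput.} 95, 1991.

\bibitem{fjvy} J.~Fitzsimons, Z.~Ji, T.~Vidick, H.~Yuen. Quantum proof systems for iterated exponential time, and beyond. In \emph{STOC}, 2019.

\bibitem{gs} S.~Ginsburg, E.~Spanier. AFL with the semilinear property. \emph{J. Comput. Syst. Sci.} 5, 1971.

\bibitem{gtw} E.~Gr\"adel, W.~Thomas, T.~Wilke (eds.). \emph{Automata, Logics, and Infinite Games}. LNCS 2500, 2002.

\bibitem{greibach} S.~Greibach. The strong independence of substitution and homomorphic replication. \emph{RAIRO Inform. Th\'eor.} 12(3), 213--234, 1978.

\bibitem{hh} J.~Hartmanis, J.~Hopcroft. What makes some language theory problems undecidable. \emph{J. Comput. Syst. Sci.} 4, 1970.

\bibitem{mip} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, H.~Yuen. MIP$^*$=RE. arXiv:2001.04383, 2020.

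\bibitem{kp} A.~Kartzow, P.~Parys. Strictness of the collapsible pushdown hierarchy. In \emph{MFCS}, 2012. arXiv:1201.3250.

\bibitem{kozen} D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS}, 1977.

\bibitem{mny} A.~Marks, S.~S.~Nezhadi, H.~Yuen. The recursive compression method for proving undecidability results. Manuscript.

\bibitem{shelah} S.~Shelah. The monadic theory of order. \emph{Ann. of Math.} 102, 1975.

\bibitem{thomas} W.~Thomas. Constructing infinite graphs with a decidable MSO-theory. In \emph{MFCS}, 2003.

\bibitem{wal01} I.~Walukiewicz. Pushdown processes: games and model-checking. \emph{Inform. and Comput.} 164, 2001.

\bibitem{wal02} I.~Walukiewicz. Monadic second-order logic on tree-like structures. \emph{Theoret. Comput. Sci.} 275, 2002.

\bibitem{zkl} G.~Zetzsche, D.~Kuske, M.~Lohrey. On Boolean closed full trios and rational Kripke frames. \emph{Theory Comput. Syst.} 60, 2017.

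\end{thebibliography}

\end{document}
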